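# The Price of Public Data in Collaborative Normal Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhu and Kandasamy showed that $m$ strategic agents, who pay for their samples and can fabricate what they submit, can estimate a normal mean together at a social penalty within a factor 2 of the global minimum. We ask what happens when some data is already public. Suppose the public dataset is $\beta$ times as large as the one an agent would collect alone. We prove that the best achievable factor, over all mechanisms and all Nash equilibria, is
$$\Theta\big(1+\min\{\beta,\ \sqrt m/\beta\}\big).$$
Once $\beta$ exceeds a constant times $m^{1/4}$, no mechanism can induce anyone to collect a single sample. Publishing a vanishing fraction of the data the agents would have collected can therefore make every agent worse off by a factor $\Omega(m^{1/4})$. When the public data acts as a normal prior, we identify the exact asymptotic threshold and show that the collapse is discontinuous. Just below it, the agents can be induced to collect twice as much data as is public. Just above it, they collect nothing.

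## 1 Introduction

Data sharing consortia seldom start from nothing. Their members can read open databases and published studies before collecting anything. If the members were obedient, this free data could only help them.

Strategic members can also use it to fabricate. The mechanism of Chen, Zhu and Kandasamy [1] compares each submission with the others, and gives worse information to an agent whose submission looks different. This works because an agent who has collected nothing has no idea where the mean is. Public data tells her where to centre a fake dataset. It also gives her an estimate to fall back on if she is punished. Can a mechanism that knows the public data compensate for these two effects?

**Contributions:** (i) In §2, we add a public dataset to the model of [1]. (ii) In §3, we determine the best equilibrium social penalty up to an absolute constant, for every amount of public data. (iii) In §4, we obtain exact asymptotics under a normal prior.

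### 1.1 Summary of main results

Measure data in units of what one agent would collect alone. Without public data, the agents should collect $\sqrt m$ units in total. With $\beta$ public units, the orders of magnitude are as follows.

| Public data | Global minimum penalty | Best equilibrium penalty | Ratio |
|---|---|---|---|
| $\beta\le 1$ | $\sqrt m$ | $\sqrt m$ | $1$ |
| $1\le\beta\le m^{1/4}$ | $\sqrt m$ | $\beta\sqrt m$ | $\beta$ |
| $m^{1/4}\le\beta\le \sqrt m$ | $\sqrt m$ | $m/\beta$ | $\sqrt m/\beta$ |
| $\beta\ge\sqrt m$ | $m/\beta$ | $m/\beta$ | $1$ |

In the second row, the best equilibrium penalty *increases linearly* with the amount of free data, even though the mechanism is redesigned for each $\beta$.

*Proof techniques:* For hardness, an agent simulates her entire equilibrium strategy on data generated from the public dataset. We bound her resulting loss under every prior, which covers mechanisms that are not translation equivariant. For the matching mechanism, each data collector is in effect made to bet on the direction of the public data's error, and is paid in information.

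### 1.2 Related Work

Blum et al. [4] and Karimireddy et al. [5] study free-riding when agents cannot fabricate. The model we use is due to [1], whose authors remark that their proof ideas carry over to a Bayesian setting. Our results show that no constant-factor guarantee holds uniformly over normal priors. Clinton et al. [2] prove an $\Omega(\sqrt m)$ price of stability, using unequal collection costs. To our knowledge, ours is the first unbounded lower bound in this framework for identical agents. Clinton et al. [3] construct truthful losses for general priors, which is a different goal from determining the best achievable social penalty.

It is well known that public information can lower welfare or crowd out private information [9–12]. That literature mainly concerns given markets or coordination games. Here agents do not care about each other's estimates, and the loss persists under the best mechanism. Gao et al. [8] show that cheap shared signals undermine peer prediction by creating attractive low-effort equilibria. Here the high-effort equilibria cease to exist.

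Our mechanism borrows two ideas. A two-option bet centred at the prior mean is the V-shaped scoring rule of Li et al. [6]; see also [7] on monetary incentives for precision. Letting the mechanism act optimally on the agent's behalf is the revelation principle, which [3] also uses. Without money, the rewards must be signals about the very quantity being bet on. This leads to constants defined by problems of Bayesian persuasion type [13].

## 2 Problem Setup

There are $m$ agents, each of whom can sample from $\mathcal N(\mu,\sigma^2)$ at cost $c$ per point. Only $\mu$ is unknown. We call $\sigma/\sqrt c$ points one *unit* of data. We divide penalties by $\sigma\sqrt c$ and observations by $(\sigma\sqrt c)^{1/2}$. Then $t$ units cost $t$, and their mean has variance $1/t$.

All amounts are multiples of $\delta=\sqrt c/\sigma$, the size of one point. To control rounding we assume $\delta\le1/m$. The hardness parts of Theorem 1 do not need this assumption.

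**Public data:** The agents and the mechanism all see a dataset $D$ of $\beta>0$ units from the same distribution. Its mean is $W$.

**Mechanism and strategies:** Agent $i$ chooses $s_i=(t_i,f_i,h_i)$. She collects a dataset $X_i$ of $t_i$ units and submits any dataset $Y_i=f_i(D,X_i)$. A mechanism $M$ is any measurable, possibly randomized, map from $(D,Y_1,\dots,Y_m)$ to allocations $(A_1,\dots,A_m)$. The agent then estimates $\mu$ by $h_i(D,X_i,Y_i,A_i)$. Both $f_i$ and $h_i$ may use her private random seed. We write $T=\sum_i t_i$.

**Agent penalty:** Her penalty is $p_i=R_i+t_i$, where the risk $R_i$ is defined in one of two ways.

- In the *minimax model* of [1], $R_i=\sup_\mu \mathbb E_\mu(h_i-\mu)^2$. The expectation includes $D$.
- In the *Bayesian model*, $D$ is fixed, $\mu\sim\mathcal N(W,1/\beta)$, and $R_i=\mathbb E(h_i-\mu)^2$.

**Desiderata:** As in [1], we want a recommended profile that is a Nash equilibrium (NIC), leaves no agent worse off than working alone (IR), and has a small social penalty $P=\sum_ip_i$. Every Nash equilibrium is IR, since an agent can ignore her allocation.

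An agent can always collect nothing and use $W$. She can never beat the optimal risk for all $\beta+T$ units. So in both models, every equilibrium satisfies
$$R_i+t_i\le\frac1\beta,\qquad R_i\ge\frac1{\beta+T}.\tag{1}$$
Without incentive constraints, the minimum social penalty is
$$\mathrm{OPT}=\min_T\Big\{\frac m{\beta+T}+T\Big\}=\Theta\big(\min\{\sqrt m,\ m/\beta\}\big).$$
It equals $(2+o(1))\sqrt m$ when $\beta=o(\sqrt m)$. The *price of stability* $\mathrm{PoS}$ is the infimum of $P/\mathrm{OPT}$ over all mechanisms and all their Nash equilibria, truthful or not.

Throughout, $C$ is an absolute constant whose value may change between occurrences.

## 3 Method and Results

We need two definitions to describe the mechanism.

**Forecasts:** A *forecast* is a joint law of $(G,a)$ with $G\sim\mathcal N(0,1)$ and $\mathbb E[G\mid a]=a$. Its *loss* and *tilt* are
$$L=\mathbb E(G-a)^2,\qquad S=\mathbb E\big[G(G-a)^2\big].$$
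We view it as a channel with input $G$ and output $a$. Its *mirror image*, the law of $(-G,-a)$, has loss $L$ and tilt $-S$. For example, the *half-line forecast* outputs $G$ if $G\le0$ and $\sqrt{2/\pi}$ otherwise. It has $S=\frac12(2/\pi)^{3/2}$.

**The prediction game:** A *menu* is a family of channels with input $G$. Let $(\xi,G)$ be standard bivariate normal with correlation $r$. A player sees $\xi$, picks a channel from the menu (possibly at random), sees its output, and predicts $G$. Let $\ell(r)\in[0,1]$ be the infimum of her mean squared error.

Given an amount $H>0$, define
$$B=\beta+H,\qquad v=\frac1\beta-\frac1B,\qquad \rho(t)=\sqrt{\frac{vt}{1+t/\beta}},$$
$$q(t)=t+\frac1{B+t}+\frac{B^2v}{(B+t)^2}\,\ell(\rho(t)).\tag{2}$$
Lemma 2 shows that $q(t)$ is the best Bayesian penalty of an agent who collects $t$ units and accesses $H$ further units through the menu.

> **Algorithm 1** ($M_{\rm bet}$)
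>
> *Parameters:* a forecast with $S\ge0$, and an amount $H$.
>
> 1. The menu consists of the forecast and its mirror image. Let $t^\star$ minimize $q$ over multiples of $\delta$. Agents $1,\dots,k$ are *collectors*, where $k=\lceil H/t^\star\rceil+1$.
> 2. For each collector $i$:
>    - Let $z_i$ be the mean of the first $H$ units submitted by the other collectors. If there are fewer, return nothing.
>    - Set $G_i=\dfrac{z_i-W}{\sqrt{1/\beta+1/H}}$ and $\xi_i=\dfrac{\mathrm{mean}(Y_i)-W}{\sqrt{1/\beta+1/t^\star}}$, with $\xi_i=0$ if $Y_i$ is empty.
>    - Pick the best channel for a player who sees $\xi_i$ in the game with correlation $\rho(t^\star)$.
>    - Return this channel's output $a_i$ on input $G_i$.
> 3. Give every other agent all the collectors' submissions.

**Recommended strategies:** A collector collects $t^\star$ units, submits them unchanged, and uses
$$h_i^\star=W+\frac{B\sqrt v\;\mathbb E[G_i\mid \xi_i,a_i]+t^\star(\mathrm{mean}(X_i)-W)}{B+t^\star}.$$
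Every other agent collects nothing and averages her allocation together with $D$.

**Design choices:** When $t\ll\beta$, collecting $t$ units reduces an agent's posterior variance by only a fraction of about $t/\beta$. However, it moves her posterior mean by about $\sqrt{t/\beta}$ standard deviations. The two channels are accurate on opposite sides of $W$, so the choice between them rewards this larger effect.

**Theorem 1.** *There are absolute constants $C,K$ such that the following hold in both models, for all $m$ and $\beta$. Let $\Phi=\min\{(1+\beta)\sqrt m,\ m/\beta\}$.*

*(i) There is an NIC and IR mechanism with truthful submissions and $P\le C\Phi$.*

*(ii) Every Nash equilibrium of every mechanism has $P\ge\Phi/C$.*

*(iii) If $\beta\ge Km^{1/4}$, every Nash equilibrium of every mechanism has $T=0$ and $p_i=1/\beta$ for all $i$.*

*In particular, $\mathrm{PoS}=\Theta(1+\min\{\beta,\sqrt m/\beta\})$.*

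Without public data, the mechanism of [1] gives each agent a penalty of at most $4/\sqrt m$. By (iii), publishing $Km^{1/4}$ units multiplies every agent's penalty by $\Omega(m^{1/4})$.

The cause is fabrication. If data were verifiable, one could split the optimal work equally and share the pool only with agents who did their part, as in §4.1 of [1]. Up to rounding, this attains $\mathrm{OPT}$ for every $\beta$.

### 3.1 Proof sketch of Theorem 1

The full proof is in Appendices A–C. A genuine dataset of $t$ units can be distinguished from a good fake with advantage only about $\sqrt{t/\beta}$. A mechanism can withhold information worth at most $1/\beta$. Effort therefore pays only if $t\lesssim\beta^{-1}\sqrt{t/\beta}$, that is, $t\lesssim\beta^{-3}$.

Lemma 6 refines this to
$$t_i\le K\beta^{-2}\min\{R_i,\ 1/\beta-R_i\}.$$
The first bound says that each unit collected costs society about $\beta^2$ in risk, which gives (ii). The second says that an agent works at most in proportion to what she gains from the new data. Summing it gives $T\le KmT/\beta^4$, and hence (iii).

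For (i), a collector in $M_{\rm bet}$ collects about $\beta^{-3}$ units and forgoes information worth about $1/\beta$. This matches the cost of $\beta^2$ per unit.

## 4 Exact Asymptotics in the Bayesian Model

Define two universal constants by suprema over forecasts:
$$\gamma=\sup\frac{S^2}{2\pi},\qquad \kappa=\sup_{L>0}\frac{S^2}{2\pi L}.$$
Every forecast has $\|a\|_4\le\|G\|_4=3^{1/4}$ and $\|a\|_2^2=1-L$. Applying Hölder's inequality to the two expressions $S=\mathbb E[G(G-a)^2]=-\mathbb E[Ga(2G-a)]$ gives
$$S^2\le12L,\qquad S^2\le27(1-L).\tag{3}$$
Together with the half-line forecast, this shows $\pi^{-4}\le\gamma\le\kappa\le6/\pi$. Set
$$b^\star=(4\gamma/27)^{1/4}\in(0.19,\,0.73).$$

**Theorem 2.** *Consider the Bayesian model with $m\to\infty$.*

*(i) If $\beta\to\infty$ and $\beta=o(m^{1/4})$, then $\mathrm{PoS}=(1+o(1))\,\beta/\sqrt\kappa$.*

*(ii) If $\liminf\beta/m^{1/4}>b^\star$, then for large $m$ every Nash equilibrium of every mechanism has $T=0$ and $p_i=1/\beta$ for all $i$.*

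*(iii) Suppose $\beta/m^{1/4}\to b\in(0,b^\star)$, and let $x_-<2<x_+$ be the positive roots of $\gamma x^2=b^4(1+x)^3$. The possible limits of $T/\beta$, over all sequences of mechanisms and equilibria, form exactly the set $\{0\}\cup[x_-,x_+]$. Moreover, for large $m$ there is a truthful equilibrium with $T=(2+o(1))\beta$ and $p_i\le(1-\gamma/13)/\beta$ for all $i$.*

Collaboration thus needs a critical mass, because the only reward for collecting data is the data collected by others. As $b\uparrow b^\star$, the interval $[x_-,x_+]$ shrinks to the point $2$. The last collaborations to survive collect twice the public dataset. Beyond the threshold, collection drops to zero and the best social penalty jumps by a constant factor. The proof is in Appendix D.

## 5 Conclusion

When agents can fabricate, a moderate amount of public data can be far worse than none. The price of stability peaks at $\Theta(m^{1/4})$, and no mechanism avoids this.

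Some questions remain. We do not have closed forms for $\gamma$ and $\kappa$. The constructions for Theorem 2 also work in the minimax model, but there our hardness results match them only up to constants. Finally, the incentives in $M_{\rm bet}$ are weak, as NIC permits: a collector is indifferent among submissions that select the same channel.

## A Preliminary Lemmas

We repeatedly use Hölder's inequality with exponents $(4,2,4)$. We also use two standard facts. First, the residuals of a normal sample about its mean are independent of that mean, and their law does not depend on $\mu$. Second, $\|U-\mathbb E[U\mid\mathcal F]\|_p\le2\|U\|_p$ for $p\ge1$.

Taking $U=\mu-W$ shows that, under any prior, a posterior mean $h$ given information that includes $D$ satisfies
$$\|h-\mu\|_4\le C/\sqrt\beta.\tag{4}$$

Let $\phi_r(x,y)$ be the standard bivariate normal density with correlation $r$.

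**Lemma 1.** *There is an absolute $r_0\in(0,1/2)$ such that, if $|r|,|r'|\le\bar r\le r_0$, then $\lambda=\phi_{r'}/\phi_r$ satisfies*
$$\|\lambda-1\|_4\le C|r'-r|,\qquad\|\lambda-1-(r'-r)xy\|_4\le C|r'-r|\,\bar r,$$
*where the norms are under $\phi_r$.*

*Proof.* Let $Q=1+x^2+y^2$. We have
$$\partial_r\log\phi_r=\frac r{1-r^2}+\frac{(1+r^2)xy-r(x^2+y^2)}{(1-r^2)^2}=xy+O(|r|Q).$$
Hence $\log\lambda=(r'-r)(xy+O(\bar rQ))$. Since $|e^u-1-u|\le u^2e^{|u|}$,
$$|\lambda-1-(r'-r)xy|\le C|r'-r|\,\bar r\,Q^2e^{Cr_0Q}.$$
For small $r_0$, the function $Q^2e^{Cr_0Q}$ has bounded $L^4$ norm. This proves the second bound, which implies the first. ∎

If further variables have a fixed conditional law given $(x,y)$, then $\lambda$ is also the likelihood ratio of the full joint laws. We always use Lemma 1 in this way.

**Lemma 2.** *In the Bayesian model, fix a mechanism and the strategies of all agents but one. Suppose her allocation depends on the others' data only through a fixed set of $H>0$ units, with mean $z$. Let $G=(z-W)/\sqrt{1/\beta+1/H}$. Then her possible submissions define a menu of channels with input $G$. For this menu, the infimum of her penalty when she collects $t$ units is $q(t)$.*

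*Proof.* The residuals of the $H$ units, the others' seeds and the mechanism's randomness are independent of $(\mu,z)$ and of her data. So each submission determines a channel from $G$ to her allocation.

Let $\bar x$ be her sample mean and $\xi=(\bar x-W)/\sqrt{1/\beta+1/t}$. If $t=0$, let $\xi$ be a standard normal drawn from her seed. Her own residuals act only as an additional seed. The pair $(\xi,G)$ is standard bivariate normal with correlation
$$\sqrt{\frac HB\cdot\frac t{\beta+t}}=\rho(t).$$
Given both datasets, $\mu$ has variance $1/(B+t)$ and mean
$$W+\frac{B\sqrt v\,G+t(\bar x-W)}{B+t}.$$
Any estimate can be written in this form with a prediction $\hat a$ in place of $G$. Its risk is then
$$\frac1{B+t}+\frac{B^2v}{(B+t)^2}\,\mathbb E(G-\hat a)^2.$$
Minimizing over submissions and predictions gives (2). ∎

## B Analysis of the Mechanism

In this appendix, $\ell$ and $q$ refer to the two-channel menu of Algorithm 1. We write $\mathbb E_r$ for expectation in the prediction game with correlation $r$.

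**Lemma 3.** *For all $r\in[0,1)$, $\ \big|\ell(r)-L+\sqrt{2/\pi}\,Sr\big|\le Cr^2$.*

*Proof.* Since $\ell$, $L$ and $S$ are bounded, we may assume $r\le r_0$. Fix a rule for choosing the channel. Let $\epsilon=1$ when it picks the forecast and $\epsilon=-1$ when it picks the mirror image. Let $a$ be the output.

At correlation $0$, given $\xi$ and the seed, $(G,a)$ is a forecast with loss $L$ and tilt $\epsilon S$. Lemma 1 therefore gives
$$\mathbb E_r(G-a)^2=L+rS\,\mathbb E[\xi\epsilon]+O(r^2).$$
The minimum of $\mathbb E[\xi\epsilon]$ is $-\sqrt{2/\pi}$, attained by $\epsilon=-\mathrm{sign}(\xi)$.

It remains to show that the best prediction $\hat a=\mathbb E_r[G\mid\xi,\text{seed},a]$ improves on $a$ by only $O(r^2)$. With $d=\hat a-a$, the improvement is $\mathbb E_rd^2=\mathbb E_r[d(G-a)]$.

By Cauchy–Schwarz and the bounded eighth moment at correlation $0$, we have $\mathbb E_r(G-a)^4\le C$. By Hölder and Lemma 1, $d(G-a)$ is integrable at correlation $0$. Its expectation there is zero, because $\mathbb E_0[G\mid\xi,\text{seed},a]=a$. Therefore
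$$\mathbb E_rd^2=\mathbb E_r\big[(1-\phi_0/\phi_r)\,d\,(G-a)\big]\le Cr\,(\mathbb E_rd^2)^{1/2},$$
which gives $\mathbb E_rd^2\le Cr^2$. ∎

**Lemma 4.** *Let $S>0$, $\beta\ge1/2$ and $\theta=\sqrt{2/\pi}\,Sv^{3/2}$.*

*(a) For a sufficiently large absolute $C$, if $\delta\le\theta^2/C$ then $t^\star\ge\theta^2/C$.*

*(b) If $\beta\to\infty$ and $\delta=o(\theta^2)$, then $t^\star=(1+o(1))\,S^2v^3/(2\pi)$.*

*Proof.* We have $v\le1/\beta$, $\rho(t)^2\le t/\beta$ and $0\le\sqrt{vt}-\rho(t)\le t/\beta$. Also,
$$0\le\frac1B-\frac1{B+t}\le\frac t{\beta^2},\qquad0\le1-\frac{B^2}{(B+t)^2}\le\frac{2t}\beta.$$
Substituting Lemma 3 into (2) gives, for all $t\ge0$,
$$\big|q(t)-q(0)-t+\theta\sqrt t\big|\le Ct/\beta^2.\tag{5}$$

(a) By (5), $|q(t)-q(0)+\theta\sqrt t|\le C_1t$ for an absolute $C_1$. If $\delta\le3\theta^2/(16C_1^2)$, some feasible $t$ has $\sqrt t\in[\theta/(4C_1),\theta/(2C_1)]$. For this $t$,
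$$q(t)-q(0)\le-\frac{3\theta^2}{16C_1}.$$
Any $t$ with $\sqrt t\le\theta/(8C_1)$ has $q(t)-q(0)\ge-9\theta^2/(64C_1)$, so it is not a minimizer.

(b) Put $t=\theta^2y^2$. By (5), $(q(t)-q(0))/\theta^2=(1+o(1))y^2-y$, uniformly in $y$. There are feasible points with $y\to1/2$, so the minimizers also have $y\to1/2$. Finally, $\theta^2/4=S^2v^3/(2\pi)$. ∎

**Lemma 5.** *Suppose $t^\star>0$, $k\le m$ and $B\ge1$. In both models, the recommended profile is a Nash equilibrium of $M_{\rm bet}$. A collector's penalty is $q(t^\star)\le1/B+vL$, and every other penalty is at most $1/B$. Consequently,*
$$P\le m/B+kvL,\qquad H\le T\le H+2/\beta.\tag{6}$$

*Proof.* **Step 1: the Bayesian model.** For each collector, the other collectors supply $(k-1)t^\star\ge H$ genuine units. Her submission only selects one of the two channels. By Lemma 2, any strategy that collects $t$ units has penalty at least $q(t)\ge q(t^\star)$. The recommended strategy obtains the optimal channel and makes the optimal prediction, so it attains $q(t^\star)$.

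A non-collector who collects $t$ units has best penalty $t+1/(\beta+T+t)$. This is minimized at $t=0$, because $\beta+T\ge1$.

The stated bounds follow from $t^\star\le q(t^\star)\le q(0)=1/B+vL\le1/\beta$ and $H\le kt^\star\le H+2t^\star$.

**Step 2: the minimax model.** Under the recommended profile, each estimation error depends only on $W-\mu$, the collected points minus $\mu$, and the mechanism's randomness. These have the same joint law for every $\mu$, and this is also their law in the Bayesian model. So the recommended penalties agree in the two models.

Now fix a deviation and draw $\mu\sim\mathcal N(0,\tau^2)$. The deviator's maximum risk is at least $\mathbb E(h-\mu)^2$, where $h$ is her posterior mean. The pair $(W,\mu-W)$ is bivariate normal with correlation $r=-(1+\beta\tau^2)^{-1/2}$.

Change this correlation to zero, keeping the marginals, the function $h$, and all conditional laws given the pair. By Lemma 1 and (4), $\mathbb E(h-\mu)^2$ changes by $O(|r|/\beta)$. Conditionally on $D$, the new law is that of the Bayesian model, where Step 1 applies. So the deviation gains at most $O(|r|/\beta)$. Let $\tau\to\infty$. ∎

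**Proof of Theorem 1(i).** The mechanism that returns nothing has an equilibrium with $P\le m\min\{3,1/\beta\}$. This suffices when $m$ is bounded, or when $\beta\ge b_0m^{1/4}$ for a fixed $b_0\in(0,1]$. So assume that $m$ is large and $\beta<b_0m^{1/4}$. Here and below, $H$ is rounded up to a multiple of $\delta$.

If $\beta<1/2$, use the forecast $a\equiv0$ and $H=\sqrt m$. Then $q(t)=t+1/(\beta+t)$, so $t^\star\ge1/4$ and $q(t^\star)\le3$. Hence $k\le C\sqrt m\le m$, and Lemma 5 gives $P\le m/B+3k\le C\sqrt m$.

If $\beta\ge1/2$, use the half-line forecast and $H=\sqrt m/\beta\ge\beta$. Then $v\ge1/(2\beta)$, so $\theta^2\ge\beta^{-3}/C\ge m^{-3/4}/C$. Since $\delta\le1/m$, Lemma 4(a) applies and gives $t^\star\ge\beta^{-3}/C$. Thus $k\le C\beta^2\sqrt m$, which is at most $m$ if $b_0$ is small enough. By (6),
$$P\le m/H+k/\beta\le C\beta\sqrt m.\qquad∎$$

## C Proof of the Hardness Results

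**Lemma 6.** *There is an absolute $K>1$ such that, in both models, if $\beta\ge K$ then every Nash equilibrium of every mechanism satisfies*
$$t_i\le K\beta^{-2}\min\{R_i,\ 1/\beta-R_i\}\quad\text{for all }i.$$

*Proof.* Write $t=t_i$, $R=R_i$ and $g=\min\{R,1/\beta-R\}$. By (1), $g\ge0$ and $\sqrt{t/\beta}\le1/\beta\le r_0$. We may assume $t>0$.

**Step 1: the deviation.** The agent collects nothing. She generates a fake dataset of $t$ units and applies her equilibrium submission function to it. She draws its residuals from their true law, and its mean $\bar x$ as follows.

- In the minimax model, $\bar x\sim\mathcal N(W,\,1/t-1/\beta)$. For every $\mu$, the pair $(\sqrt\beta(W-\mu),\sqrt t(\bar x-\mu))$ is standard bivariate normal with correlation $\sqrt{t/\beta}$. With genuine data, the correlation is $0$.
- In the Bayesian model, $\bar x\sim\mathcal N(W,\,1/t+1/\beta)$. This preserves the marginals of $(\mu,\bar x)$ and changes their correlation from $\sqrt{t/(\beta+t)}$ to $0$.

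**Step 2: its Bayes risk.** Fix a prior. In the minimax model take any finitely supported prior, and in the Bayesian model take the given one. All expectations below are under the equilibrium law. By Lemma 1, the law under the deviation has a likelihood ratio $\lambda$ with $\|\lambda-1\|_4\le C\sqrt{t/\beta}$.

Let $h_0=\mathbb E[\mu\mid D]$, and let $h$ be the posterior mean given everything she sees in equilibrium. Put
$$V=\|h-\mu\|_2^2\le R,\qquad\Delta=\|h-h_0\|_2^2=\|h_0-\mu\|_2^2-V\le1/\beta-V.$$
If she applies $h$ with the fake data in place of genuine data, her Bayes risk is $V+E$, where
$$E=\mathbb E[(\lambda-1)(h-\mu)^2].$$
The deviation preserves the law of $(\mu,D)$, so $\mathbb E[(\lambda-1)(h_0-\mu)^2]=0$. Subtracting this gives a second expression,
$$E=\mathbb E[(\lambda-1)(h-h_0)(h+h_0-2\mu)].$$
Applying Hölder and (4) to both expressions yields
$$E\le\eta\sqrt{\min\{V,\Delta\}},\qquad\text{where }\eta=C\sqrt t/\beta.\tag{7}$$
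Let $d=R-V\ge0$. Then $\min\{V,\Delta\}\le g+d$, so her Bayes risk is at most
$$R-d+\eta\sqrt g+\eta\sqrt d\ \le\ R+\eta\sqrt g+\eta^2/4\ =:\ R'.$$
This bound does not depend on the prior.

**Step 3: its maximum risk.** This step, a standard minimax argument, is needed only in the minimax model. Let $Q_\mu$ be the law of her observations under the deviation. These laws are mutually absolutely continuous, since they come from normal samples through a kernel that does not depend on $\mu$.

Fix $\varepsilon>0$ and a finite set of means. The vectors that dominate the risk vector of some estimator on this set form a convex set. By Step 2 and the separating hyperplane theorem, some estimator has risk at most $R'+\varepsilon$ at all these means.

Hence the sets
$$\{h\in L^2(Q_0):\ \mathbb E_{Q_\mu}(h-\mu)^2\le R'+\varepsilon\},\qquad\mu\in\mathbb R,$$
have the finite intersection property. They are convex, and closed by Fatou's lemma, so they are weakly closed. The set for $\mu=0$ is bounded, hence weakly compact. They therefore have a common element, whose maximum risk is at most $R'+\varepsilon$.

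**Step 4: conclusion.** The deviation is not profitable, so $R+t\le R'$. That is,
$$t\le C\sqrt{tg}/\beta+Ct/\beta^2.$$
For large $K$ the last term is at most $t/2$, and so $t\le Cg/\beta^2$. ∎

**Proof of Theorem 1(ii) and (iii).** If $\beta<K$, then (ii) follows from $P\ge\mathrm{OPT}$. Otherwise, (1) and Lemma 6 give
$$P\ge\sum_iR_i\ge\max\Big\{\frac m{\beta+T},\ \frac{\beta^2T}K\Big\}.$$
If $T\le\beta$, the first term is at least $m/(2\beta)$. If $T>\beta$, the geometric mean of the two terms is at least $\beta\sqrt{m/(2K)}$. This proves (ii).

By (1), $1/\beta-R_i\le T/\beta^2$. Summing Lemma 6 over agents gives $T\le KmT/\beta^4$. If $\beta\ge Km^{1/4}$, this forces $T=0$. Then (1) gives $p_i=1/\beta$. ∎

**Remark.** Parts (ii) and (iii) also hold if agents randomize their sample sizes. Condition on the deviator's draw of $t$. If $t\le r_0^2\beta$, then (7) holds conditionally. Otherwise she uses $W$, whose risk is $1/\beta\le Ct/\beta^2$. Averaging with Cauchy–Schwarz gives (7) with $\mathbb Et$ in place of $t$, plus a term $C\,\mathbb Et/\beta^2$ that Step 4 absorbs. Finally, $R_i\ge1/(\beta+\mathbb ET)$ by Jensen's inequality.

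## D Proof of Theorem 2

Exact constants require a finer deviation, in which the agent collects one point fewer and rescales her signal.

Fix a Nash equilibrium in the Bayesian model with $\beta$ large, and an agent with $t_i>0$. Then $T-t_i>0$, because $t+1/(\beta+t)$ is increasing. So Lemma 2 applies with $H=T-t_i$. Let $v_i$ be the corresponding value of $v$, and let $L_i=\ell(\rho(t_i))$ for her menu.

**Lemma 7.** *For $\beta$ larger than an absolute constant,*
$$t_i\le Cv_i^3,\qquad t_i-\delta\le(1+C/\beta^2)\,v_i^3\min\{\gamma,\kappa L_i\}.$$

*Proof.* Write $t=t_i$, $v=v_i$, $\rho=\rho(t)$ and $\omega=\sqrt{1-\rho^2}$. By (1), $\rho\le1/\beta$. Her equilibrium strategy is optimal in the prediction game, so her prediction $a$ is the conditional mean of $G$.

**Step 1: her conditional error is nearly constant.** Given $\xi=x$, we have $G\sim\mathcal N(\rho x,\omega^2)$. Let $U_y(x)$ be the minimum mean squared error of channel $y$ under this law, and let $U=\inf_yU_y$.

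If $\rho|x-x'|\le1$, the likelihood ratio between the laws for $x'$ and $x$ is within $C\rho|x-x'|$ of $1$ in $L^4$. Using at $x'$ the predictor that is optimal at $x$, Hölder gives
$$U_y(x')\le U_y(x)+C\rho|x-x'|\sqrt{U_y(x)}.$$
So every $\sqrt{U_y}$, and hence $\sqrt U$, is $C\rho$-Lipschitz.

Piecewise constant choices of channel therefore approximate $U$ arbitrarily well. By optimality, her conditional error given $\xi$ equals $U(\xi)$ almost surely. Thus $\mathbb EU(\xi)=L_i$, and the Lipschitz bound gives
$$\sqrt{U(x)}\le\sqrt{L_i}+C\rho(1+|x|).\tag{8}$$

**Step 2: the marginal value of correlation.** Given $\xi=x$, the pair
$$\Big(\frac{G-\rho x}\omega,\ \frac{a-\rho x}\omega\Big)$$
is a forecast with loss $U(x)/\omega^2$. Let $S(x)$ be its tilt. By the definitions of $\gamma$ and $\kappa$,
$$\omega^3|S(x)|\le\sqrt{2\pi\min\{\gamma,\kappa U(x)\}}.$$
Also,
$$\mathbb E_\rho[\xi G(G-a)^2]=\omega^3\,\mathbb E[\xi S(\xi)]+\rho\,\mathbb E[\xi^2U(\xi)].$$
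Let $J=\sqrt{\min\{\gamma,\kappa L_i\}}$. By (8) and $\sqrt{2\pi}\,\mathbb E|\xi|=2$, this expression is at most $2J+C\rho$ in absolute value.

Put $t'=t-\delta$ and $\rho'=\rho(t')$. She can use the same rules for choosing a channel and predicting at correlation $\rho'$. By Lemma 1,
$$\ell(\rho')-\ell(\rho)\le(\rho-\rho')(2J+C\rho).$$

**Step 3: the equilibrium condition.** By (2),
$$0\le q(t')-q(t)\le-\delta+3\delta/\beta^2+v(\rho-\rho')(2J+C\rho).$$
We have $\rho-\rho'\le\sqrt v(\sqrt t-\sqrt{t'})$ and $v^{3/2}\rho\le\sqrt t/\beta^2$. Dividing by $\sqrt t-\sqrt{t'}$ gives
$$(1-C/\beta^2)(\sqrt t+\sqrt{t'})\le2v^{3/2}J.$$
Both claims follow, since $\sqrt t+\sqrt{t'}\ge\max\{\sqrt t,\,2\sqrt{t'}\}$. ∎

**Proof of Theorem 2(i).** For an agent with $t_i>0$, Lemma 2 and $t_i\le1/\beta$ give
$$R_i\ge\frac1{\beta+T}+(1-2/\beta^2)\,v_iL_i.$$
Lemma 7 and $v_i\le1/\beta$ give $v_iL_i\ge(1-o(1))\beta^2(t_i-\delta)/\kappa$. We sum over agents, using (1) for those with $t_i=0$. Since $m\delta\le1$,
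$$P\ge\frac m{\beta+T}+(1-o(1))\frac{\beta^2(T-1)}\kappa\ge(2-o(1))\,\beta\sqrt{m/\kappa}-C\beta^3.$$
The last step is the AM–GM inequality. The term $\beta^3$ is $o(\beta\sqrt m)$.

Conversely, fix a forecast with $S>0$, and put $\kappa'=S^2/(2\pi L)$ and $H=\sqrt{\kappa'm}/\beta$. Then $H/\beta\to\infty$, so $v\sim1/\beta$. By Lemma 4(b), $k\sim2\pi\beta^3H/S^2=o(m)$. By (6),
$$P\le(1+o(1))\Big(\frac mH+\frac{\beta^2H}{\kappa'}\Big)=(2+o(1))\,\beta\sqrt{m/\kappa'}.$$
Let $\kappa'$ approach $\kappa$, and divide both bounds by $\mathrm{OPT}\sim2\sqrt m$. ∎

**Proof of Theorem 2(ii) and (iii).** Suppose $\beta/m^{1/4}$ is bounded away from zero and $T>0$. Put $x=T/\beta$. Every agent who collects data has
$$v_i\le\bar v:=\frac x{\beta(1+x)}.$$
The first bound of Lemma 7 gives $T\le Cm\bar v^3$, so $x^2\ge\beta^4/(Cm)$. In particular, $T\to\infty$. The second bound gives $T-1\le(1+o(1))\gamma m\bar v^3$. Therefore
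$$\frac{\beta^4}m\le(1+o(1))\,\frac{\gamma x^2}{(1+x)^3}.\tag{9}$$
The function $x^2/(1+x)^3$ increases to its maximum $4/27$ at $x=2$, and then decreases to $0$. With (1), this proves (ii). It also shows that in (iii) every limit of $T/\beta$ lies in $\{0\}\cup[x_-,x_+]$.

The limit $0$ is attained by the mechanism that returns nothing. For $x\in(x_-,x_+)$, choose a forecast with $S>0$ and
$$S^2x^2>2\pi b^4(1+x)^3,$$
and run $M_{\rm bet}$ with $H=x\beta$. By Lemma 4(b),
$$\frac km\to\frac{2\pi b^4(1+x)^3}{S^2x^2}<1.$$
So Lemma 5 applies for large $m$, and $T/\beta\to x$ by (6). The endpoints $x_\pm$ follow by a diagonal argument.

Finally, take $x=2$ and require in addition that $S^2\ge\pi\gamma$. Then $v=2/(3\beta)$, and $1-L\ge\pi\gamma/27$ by (3). By Lemma 5, every agent's penalty is at most
$$\frac1B+vL=\frac1\beta-v(1-L)\le\frac1\beta\Big(1-\frac{2\pi\gamma}{81}\Big)\le\frac{1-\gamma/13}\beta.\qquad∎$$
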